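# Sufficient conditions for optimality in shape optimization without coercivity

Claude

*Autonomous unpublished manuscript*

We minimize an integral functional of the solution of a Dirichlet problem, with smooth data and integral constraints, near a smooth stationary domain. In the plane, positivity of the second variation on the $C^3$ variations allowed by the linearized constraints yields an isolated local minimum, provided that the second variation has finite type $\ell$. For analytic data and boundary this proviso is automatic. The minimum holds among normal graphs that are small in $H^\sigma$, $\sigma>\ell+19/2$, and for every $\ell\ge2$ this threshold cannot be lowered. No coercivity in any Sobolev norm is required. In every dimension, a polynomial eigenvalue bound is shown to be necessary and sufficient for the first two variations to guarantee minimality in some $H^\sigma$.

## 1. Introduction

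Our aim is to determine when a positive second variation guarantees that a stationary shape is optimal. Fujii (1990) obtained second-order necessary conditions for integral functionals of the solution of a planar Dirichlet problem. Theorem 3.1 of Fujii (1994) asserts a converse: positivity of the second variation on nonzero $C^3$ variations satisfying the linearized constraint gives an isolated local minimum in $W^{4,p}$. The outlined proof passes to the limit in a normalized sequence, and that limit may be zero. We shall see that the assertion fails even for polynomial data.

Later work rests on coercivity. Dambrine and Pierre (2000) and Dambrine (2002) derived minimality from coercivity in $H^{1/2}$; see also Eppler, Harbrecht and Schneider (2007). The closest general result is that of Dambrine and Lamboley (2019). They assume that the Hessian dominates an $H^s$ seminorm, $0<s\le1$, up to lower-order terms, so that positivity implies coercivity. Brasco, De Philippis and Velichkov (2015) and Barbato and Salerno (2026) obtained quantitative inequalities at the ball, where the Hessian is coercive. In Fujii's problem, however, the leading coefficient of the Hessian may have zeros. A positive Hessian then need not be coercive in any Sobolev norm, even one of negative order.

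Our main result, Theorem 3.2, covers this degenerate case in the plane. For analytic data and boundary, and more generally for smooth problems of finite type $\ell$, Fujii's conditions do imply an isolated local minimum in $H^\sigma$ for every $\sigma>\ell+19/2$. Examples show that the threshold is sharp for each $\ell\ge2$ and that finite type cannot be omitted.

Several tools are borrowed. Operators with degenerate symbols on curves were studied by Prössdorf (1978) and Elschner (1985). Estimate (19) and the expansions in Lemma 3.4 belong to that theory and to the classical theory of singular differential equations; we prove them in the form needed here. Trading a loss of derivatives against a small high norm is familiar from Nash–Moser theory, Hamilton (1982). Our use of Baire's theorem is patterned on Hörmander (1960).

Section 2 formulates the problem and derives a necessary condition for second-order data to decide minimality. Section 3 shows that this condition is sufficient in every dimension, and then gives the planar theorem and the examples.

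## 2. Second-order necessary conditions

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$ and outward normal $\vec n$. Let $k\ge0$, $f$, $h_1,\dots,h_r$ and $g$ be $C^\infty$ functions, and let $\kappa$ be a constant. The state $u$ solves

$$\Delta u-ku=f\ \text{ in }\Omega,\qquad u=\kappa\ \text{ on }\Gamma. \tag{1}$$

We minimize $J$ with the values of $I_1,\dots,I_r$ prescribed, where

$$J(\Omega)=\int_\Omega g(x,u)\,dx,\qquad I_i(\Omega)=\int_\Omega h_i\,dx. \tag{2}$$

The restrictions $h_i|_\Gamma$ are assumed linearly independent, and $r=0$ is allowed. Fujii's case is $d=2$, $r=1$. If his $h$ vanishes on $\Gamma$, our sufficient conditions apply with $r=0$ to $g-\lambda h$.

We write $\|\cdot\|_\tau$ for the norm of $H^\tau(\Gamma)$, $|\cdot|_j$ for that of $C^j(\Gamma)$, and $\langle\cdot,\cdot\rangle$ for the $L^2(\Gamma)$ pairing. Positive constants $c,C$ may change from line to line. For small $\rho\in C^3(\Gamma)$, let $\Omega_\rho$ be the domain bounded by $\{x+\rho(x)\vec n(x):x\in\Gamma\}$. We call $\rho$ *admissible* if $I_i(\Omega_\rho)=I_i(\Omega)$ for all $i$. Put

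$$T=\{\rho\in L^2(\Gamma):\langle h_i,\rho\rangle=0,\ i=1,\dots,r\},$$

and let $\Pi$ be the orthogonal projection onto $T$.

DEFINITION 2.1 *Let $\sigma>(d+5)/2$, so that $H^\sigma\subset C^3$. The domain $\Omega$ is a local minimum in $H^\sigma$ if $J(\Omega_\rho)\ge J(\Omega)$ for all admissible $\rho$ with $\|\rho\|_\sigma$ small. The minimum is isolated if equality forces $\rho=0$. A smooth local minimum is a local minimum in some $H^\sigma$.*

The adjoint state $p$ solves

$$\Delta p-kp=g_u(x,u)\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma. \tag{3}$$

Put $\alpha=\partial_nu$ and $\beta=\partial_np$. Throughout the paper $\Omega$ is *stationary*: for some constants $\lambda_i$, the function $G=g-\sum\lambda_ih_i$ satisfies

$$G(x,\kappa)=\alpha\beta\quad\text{on }\Gamma. \tag{4}$$

Let $Pw$ solve $\Delta\phi-k\phi=0$ with boundary value $w$, and let $\Lambda=\partial_nP$. Let $\mathcal H$ be the sum of the principal curvatures, positive for a ball. Define

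$$b=\tfrac12\left(\mathcal HG+G_x\cdot\vec n-g_u\alpha-\beta\,\partial_n^2u\right),\qquad V(x)=g_{uu}(x,u(x)), \tag{5}$$

$$Q(\rho)=\langle\beta\rho,\Lambda(\alpha\rho)\rangle+\int_\Gamma b\rho^2\,d\Gamma+\frac12\int_\Omega V\,\bigl(P(\alpha\rho)\bigr)^2dx. \tag{6}$$

This is the form $\delta^{(2)}J-\lambda\delta^{(2)}I$ given by (30), (31) of Fujii (1994). It is continuous on $H^{1/2}(\Gamma)$. The next lemma is standard; compare Henrot and Pierre (2018), Chapter 5.

LEMMA 2.1 *The maps $\rho\mapsto J(\Omega_\rho)$ and $\rho\mapsto I_i(\Omega_\rho)$ are $C^\infty$ near $0\in C^3(\Gamma)$. For small admissible $\rho$,*

$$|\rho-\Pi\rho|_3\le C|\rho|_3^2,\qquad |J(\Omega_\rho)-J(\Omega)-Q(\Pi\rho)|\le C|\Pi\rho|_3^3. \tag{7}$$

PROOF. Extend $\rho\vec n$ to a $C^3$ vector field depending linearly on $\rho$, and pull (1) back to $\Omega$. The resulting coefficients and right-hand side are smooth functions of $\rho$ with values in $C^{0,1/2}(\overline\Omega)$. Schauder theory and the implicit function theorem give the first assertion.

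For smooth $\rho$ the same argument works in every Hölder space. Differentiating the boundary condition gives $u_{\epsilon\rho}=u+\epsilon\phi+\epsilon^2\psi+O(\epsilon^3)$, where

$$\phi=-P(\alpha\rho),\qquad \psi=-P\left(\rho\,\partial_n\phi+\tfrac12\rho^2\partial_n^2u\right).$$

Green's formula gives $\int_\Omega g_u\,Pw\,dx=\langle\beta,w\rangle$. Hence the coefficient of $\epsilon$ in $J-\sum\lambda_iI_i$ vanishes by (4). The coefficient of $\epsilon^2$ is

$$\int_\Omega\left(g_u\psi+\tfrac12V\phi^2\right)dx+\int_\Gamma\left(g_u\phi\rho+\tfrac12(\mathcal HG+G_x\cdot\vec n+g_u\alpha)\rho^2\right)d\Gamma=Q(\rho).$$

By density and Taylor's formula, $J(\Omega_\rho)-J(\Omega)=Q(\rho)+O(|\rho|_3^3)$ for admissible $\rho$. Admissibility also gives $\langle h_i,\rho\rangle=O(|\rho|_3^2)$, and (7) follows. ■

Let $X_R$ be the span of the eigenfunctions of $-\Delta_\Gamma$ with eigenvalues at most $R^2$. Fix $R_0\ge1$ so large that $X_{R_0}\cap T\ne\{0\}$ and that $X_{R_0}$ contains functions $h_i^*$ with $\langle h_i,h_j^*\rangle=\delta_{ij}$. For $R\ge R_0$ put

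$$\mu(R)=\min\{Q(\eta):\eta\in X_R\cap T,\ \|\eta\|_0=1\}. \tag{8}$$

For $w\in C^\infty(\Gamma)$, let $\tilde w$ be a smooth function equal to $w(x)z^2$ at the points $x+z\vec n(x)$ of a fixed neighborhood of $\Gamma$. Replacing $g$ by $g+\tilde w$ changes neither (4) nor $Q$. A sufficient condition that involves only the first two variations must therefore apply to all these integrands.

THEOREM 2.1 *Suppose that, for every $w\in C^\infty(\Gamma)$, $\Omega$ is a smooth local minimum for the integrand $g+\tilde w$. Then there are $c>0$ and $N\ge0$ such that*

$$\mu(R)\ge cR^{-N}\qquad(R\ge R_0). \tag{9}$$

PROOF. Put $\Theta_\rho(w)=\int_{\Omega_\rho}\tilde w\,dx-\int_\Omega\tilde w\,dx$, which is linear in $w$. For large integers $M$, let $Y_M$ consist of those $w$ for which $J(\Omega_\rho)-J(\Omega)+\Theta_\rho(w)\ge0$ whenever $\rho$ is smooth and admissible and $|\rho|_M\le1/M$.

These increasing closed sets cover the Fréchet space $C^\infty(\Gamma)$. By Baire's theorem one of them has an interior point $w_0$. Replacing $g$ by $g+\tilde w_0$ and increasing $M$, we obtain $c_0>0$ such that

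$$J(\Omega_\rho)-J(\Omega)\ge|\Theta_\rho(w)|\qquad(|w|_M\le c_0) \tag{10}$$

for all such $\rho$.

Let $\eta\in X_R\cap T$ with $\|\eta\|_0=1$, and put $B=|\eta|_M$. Then $c\le B\le CR^{M+d}$. When $|\epsilon|B$ is small, the implicit function theorem corrects $\epsilon\eta$ to an admissible $\rho$. The correction is a combination of the $h_i^*$, depends smoothly on $\epsilon\eta$, and has size $O(\epsilon^2B^2)$. Thus

$$J(\Omega_\rho)-J(\Omega)=\epsilon^2Q(\eta)+\epsilon^3F_3(\eta)+O(\epsilon^4B^4)$$

with a cubic form $F_3$. Choose the sign of $\epsilon$ so that $\epsilon^3F_3(\eta)\le0$. For $w=c_0\eta/B$ we have

$$\Theta_\rho(w)=\frac{c_0\epsilon^3}{3B}\int_\Gamma\eta^4\,d\Gamma+O(\epsilon^4B^4),\qquad \int_\Gamma\eta^4\,d\Gamma\ge\frac1{|\Gamma|}.$$

So (10) gives $Q(\eta)\ge c|\epsilon|/B-C\epsilon^2B^4$. Taking $|\epsilon|$ to be a small fixed multiple of $B^{-5}$, we get $Q(\eta)\ge cB^{-6}$. This proves (9). ■

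## 3. Sufficient conditions

We begin with the inequality that takes the place of coercivity.

LEMMA 3.1 *Let $\sigma>K>(d+5)/2$ and $N_2\ge2N_1>0$. Suppose that $Q\ge0$ on $T\cap C^\infty$ and that, for some $R_1$,*

$$\|\rho\|_K\le C\left(R^{N_1}Q(\rho)^{1/2}+R^{-N_2}\|\rho\|_\sigma\right)\qquad(\rho\in T\cap C^\infty,\ R\ge R_1). \tag{11}$$

*Let $\vartheta\ge2+2N_1/N_2$. Then all admissible $\rho$ with $\|\rho\|_\sigma$ small satisfy*

$$|J(\Omega_\rho)-J(\Omega)-Q(\Pi\rho)|\le C\|\rho\|_\sigma\,Q(\Pi\rho), \tag{12}$$

$$J(\Omega_\rho)-J(\Omega)\ge c\,|\rho|_3^{\vartheta}. \tag{13}$$

PROOF. By density, (11) holds on $T\cap H^\sigma$. For $\rho\neq0$ in this space choose $R^{N_2}=C_1\|\rho\|_\sigma/\|\rho\|_K$. If $C_1$ is large, then $R\ge R_1$ and the last term of (11) can be absorbed. Hence

$$Q(\rho)\ge c\|\rho\|_K^2\left(\frac{\|\rho\|_K}{\|\rho\|_\sigma}\right)^{2N_1/N_2}\ge c\,\frac{\|\rho\|_K^3}{\|\rho\|_\sigma}. \tag{14}$$

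Now let $\rho$ be admissible, and apply (14) to $\Pi\rho$. Since $H^K\subset C^3$, the last bound and (7) give (12). The first bound and (12) give (13), because $|\rho|_3\le2|\Pi\rho|_3$. ■

THEOREM 3.1 *Let $d\ge2$, and assume (4) and (9). For every $\vartheta>2$ there is $\sigma$ such that $\Omega$ is an isolated local minimum in $H^\sigma$ and (12), (13) hold.*

PROOF. Let $S_R$ be the orthogonal projection onto $X_R$. For smooth $\rho\in T$ put

$$\rho_R=S_R\rho+\sum_i\langle h_i,\rho-S_R\rho\rangle h_i^*\in X_R\cap T.$$

Then $\|\rho-\rho_R\|_\tau\le CR^{\tau-\sigma}\|\rho\|_\sigma$ for $0\le\tau\le\sigma$. In particular $Q(\rho)=\lim Q(\rho_R)\ge0$, so $Q^{1/2}$ is a seminorm on $T\cap C^\infty$. Fix $K>(d+5)/2$. By (9),

$$\begin{aligned}\|\rho\|_K&\le CR^{K+N/2}Q(\rho_R)^{1/2}+CR^{K-\sigma}\|\rho\|_\sigma\\&\le CR^{K+N/2}\left(Q(\rho)^{1/2}+R^{1/2-\sigma}\|\rho\|_\sigma\right).\end{aligned}$$

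For large $\sigma$, Lemma 3.1 applies with $N_1=K+N/2$ and $N_2=\sigma-N_1-1/2$. ■

By Theorems 2.1 and 3.1, condition (9) holds exactly when $\Omega$ is a smooth local minimum for every smooth integrand that makes it stationary with second variation $Q$.

We now take $d=2$ and show that positivity alone can suffice. Define functions on $\Gamma$ by

$$a_0=\alpha\beta,\qquad a_1=b,\qquad a_j=\alpha^2\,\partial_n^{\,j-2}V\quad(j\ge2). \tag{15}$$

DEFINITION 3.1 *The leading index of a component of $\Gamma$ is the least $j$ such that $a_j\not\equiv0$ on it. The zeros of this $a_j$ are its degenerate points. The problem has finite type if every component has a leading index and all its degenerate points are zeros of finite order. The type $\ell$ is then the maximum of $j+m$ over the components, where $m$ is the largest order of a zero of $a_j$, and $m=0$ if there is none.*

For Lemmas 3.2–3.5, assume that the type is finite and that $Q>0$ on $(T\cap C^\infty)\setminus\{0\}$. Let $A$ be the symmetric operator with

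$$\langle A\rho,\rho\rangle=Q(\Pi\rho)+\|\rho-\Pi\rho\|_0^2,$$

and let $Z$ be its kernel in the space of real distributions on $\Gamma$. Thus $A\ge0$ and $Z\cap C^\infty=\{0\}$. Modulo a smoothing operator,

$$A=\tfrac12(\beta\Lambda\alpha+\alpha\Lambda\beta)+b+\tfrac12\alpha P^*VP\alpha.$$

We use two facts from the calculus of Boutet de Monvel (1971); see also Engliš (2015). First, $\Lambda$ is a classical pseudodifferential operator with principal symbol $|\xi|$. Second, $P^*VP$ is classical, and on a component where the normal derivatives of $V$ of order less than $i$ vanish, it has order $-1-i$ and principal symbol $(-\partial_n)^iV\,(2|\xi|)^{-1-i}$.

If $\alpha\beta\equiv0$ on a component, every product of $\beta$ with a derivative of $\alpha$ vanishes there, so $\beta\Lambda\alpha$ and its adjoint are smoothing there. If the leading index is $j\ge2$, then $\alpha\neq0$ on a dense subset, so $\partial_n^iV\equiv0$ for $i<j-2$. Consequently, on a component with leading index $j$, the operator $A$ has order $1-j$, and its principal symbol is a nonzero constant times $a_j|\xi|^{1-j}$. Different components interact only through smoothing operators.

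The Fourier transform turns $A$, near a degenerate point, into an ordinary differential operator. By a *Puiseux function* we mean a smooth complex function on $(0,\infty)$ with a termwise differentiable expansion at infinity in decreasing integer powers of some root of $\xi$.

LEMMA 3.2 *Let $s$ be arclength measured from a degenerate point of order $m$, on a component with leading index $j$. There are an interval $U\ni0$ and Puiseux functions $\omega_1,\dots,\omega_m$ such that $L=(\partial_\xi-\omega_m)\cdots(\partial_\xi-\omega_1)$ satisfies*

$$L\hat v=\widehat{BAv}+\widehat{Sv}\qquad(\xi\ge1) \tag{16}$$

*for all distributions $v$ supported in $U$. Here $B$ is a pseudodifferential operator of order $j-1$ with kernel compactly supported in the chart, and $S$ has a kernel in the Schwartz class. An analogous statement holds for $\hat v(-\xi)$.*

PROOF. For $\xi>0$ and $s$ near $0$, the principal symbol of $A$ is $s^me(s)\xi^{1-j}$ with $e\ne0$. We construct a formal symbol $\sum_{i\ge0}B_i(s)\xi^{j-1-i}$, starting with $B_0=1/e$. In its composition with $A$, the coefficient of $\xi^{-i}$ is $B_is^me+F_i$, where $F_i$ is determined by $B_0,\dots,B_{i-1}$. Choose $B_i$ so that this coefficient is the Taylor polynomial of $F_i$ of degree $m-1$ at $0$. The composed symbol is then

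$$s^m+\sum_{i<m}s^ic_i(\xi),$$

where the $c_i$ are formal power series in $1/\xi$.

Under the Fourier transform, $s$ becomes $\mathrm i\partial_\xi$. After multiplication by a constant, we obtain a monic differential operator of order $m$ with formal coefficients. Every such operator is a product of monic first-order operators over the field of formal Puiseux series. This is the Hukuhara–Levelt–Turrittin factorization; see van der Put and Singer (2003), Section 3.1.

By Borel's lemma, realize the coefficients of the factors as Puiseux functions $\omega_i$. Realize the normalized formal symbol, near $\overline U$, by an operator $B$. Multiply $L\hat v-\widehat{BAv}$ by a cutoff equal to $0$ for $\xi\le1/2$ and to $1$ for $\xi\ge1$. The resulting operator on $v$, localized near $\overline U$, has a symbol of order $-\infty$. This is $S$. The reflection $s\mapsto-s$ handles negative frequencies. ■

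Fix a finite partition of unity $\{\chi\}$ subordinate to arclength charts. Each degenerate point has one $\chi$ that equals $1$ near it and is supported in its interval $U$, which contains no other degenerate point. The remaining $\chi$ vanish near all degenerate points.

Let $\chi_0$ be smooth, supported on a component with leading index $j$, and zero near the degenerate points. Ellipticity gives, for all $\tau,\tau'$,

$$\|\chi_0\eta\|_{\tau+1-j}\le C\left(\|A\eta\|_\tau+\|\eta\|_{\tau'}\right). \tag{17}$$

Modulo smoothing operators, $[A,\chi]=[A,\chi]\chi_0$ for a suitable such $\chi_0$. Therefore

$$\|A(\chi\eta)\|_\tau\le C\left(\|A\eta\|_\tau+\|\eta\|_{\tau'}\right). \tag{18}$$

Both estimates hold for distributions $\eta$ whenever the right-hand side is finite.

LEMMA 3.3 *For all but finitely many $t\le(1-\ell)/2$, every $\rho\in T\cap C^\infty$ can be written as $\rho=\zeta+w$, with $\zeta\in Z$ and $\|w\|_t\le CQ(\rho)^{1/2}$.*

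PROOF. We first show that, for all but finitely many real $\tau$,

$$\|\eta\|_\tau\le C\left(\|A\eta\|_{\tau+\ell-1}+\|\eta\|_{\tau-1}\right)\qquad(\eta\in C^\infty). \tag{19}$$

Let $\omega$ be a Puiseux function, and let $y$ be a Schwartz function supported in $[\xi_0,\infty)$, $\xi_0\ge1$. Integrating the derivative of $\xi^{2\tau+1}|y|^2$ gives

$$\int\xi^{2\tau}\left(\tau+\tfrac12+\xi\operatorname{Re}\omega\right)|y|^2d\xi=-\operatorname{Re}\int\xi^{2\tau+1}(y'-\omega y)\bar y\,d\xi.$$

The function $\xi\operatorname{Re}\omega$ has a limit in $[-\infty,\infty]$. Hence, except for at most one $\tau$, the bracket on the left has constant sign and is bounded away from zero when $\xi_0$ is large. Thus $\|\xi^\tau y\|_{L^2}\le C\|\xi^{\tau+1}(y'-\omega y)\|_{L^2}$. Iteration gives

$$\|\xi^\tau y\|_{L^2}\le C\|\xi^{\tau+m}Ly\|_{L^2}.$$

Apply this to $\widehat{\chi\eta}(\pm\xi)$, multiplied by a cutoff that vanishes for $\xi\le\xi_0$ and equals $1$ for $\xi\ge\xi_0+1$. On bounded sets, $\widehat{\chi\eta}$ and its derivatives are bounded by $C\|\eta\|_{\tau-1}$. Since $j+m\le\ell$, (16) and (18) bound $\|\chi\eta\|_\tau$ by the right-hand side of (19). Estimate (17) handles the remaining $\chi$, and (19) follows.

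Now take $\tau=t$, so that $t+\ell-1\le-t$. Let $X$ be the closure of $C^\infty$ in the Banach space $\{\eta\in H^t:A\eta\in H^{-t}\}$. Since $X$ embeds compactly in $H^{t-1}$, (19) shows that $A:X\to H^{-t}$ has finite-dimensional kernel and closed range. So for each smooth $\eta$ there is $\zeta_0\in Z$ with $\|\eta-\zeta_0\|_t\le C\|A\eta\|_{-t}$. Consequently

$$\langle A\eta,\eta\rangle=\langle A\eta,\eta-\zeta_0\rangle\le C\|A\eta\|_{-t}^2.$$

The Cauchy–Schwarz inequality for $A\ge0$ yields

$$|\langle A\eta,\rho\rangle|\le C\|A\eta\|_{-t}\,Q(\rho)^{1/2}.$$

By the Hahn–Banach theorem there is $w\in H^t$ with $\|w\|_t\le CQ(\rho)^{1/2}$ and $\langle A\eta,w\rangle=\langle A\eta,\rho\rangle$ for all smooth $\eta$. This means that $\rho-w\in Z$. ■

Nonzero elements of $Z$ obstruct coercivity. We shall show that they are rough at every small scale, so that they cannot be approximated too quickly by smooth functions.

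Call a function *elementary* if it has the form $e^{\mathrm iq(\xi)}\xi^\gamma(\log\xi)^i$. Here $q$ is a finite real combination of positive rational powers of $\xi$, $\gamma\in\mathbf C$, and $i\ge0$ is an integer. Let $\mathcal A$ consist of the continuous functions on $[1,\infty)$ that, for every $N$, equal a finite combination of elementary functions plus $O(\xi^{-N})$. Let $\mathcal A_0$ consist of those that are $O(\xi^{-N})$ for every $N$.

LEMMA 3.4 *The space $Z$ is finite-dimensional, and $\widehat{\chi\zeta}(\pm\xi)\in\mathcal A$ for every $\zeta\in Z$ and every $\chi$.*

PROOF. Consider first $y'-\omega y=F$, with $\omega$ a Puiseux function. The homogeneous solution $W=\exp\int\omega$ either belongs to $\mathcal A$ or grows faster than every power.

Suppose that $F=O(\xi^{-N})$ with $N$ large. If $\xi\operatorname{Re}\omega$ is bounded below, then $-W\int_\xi^\infty F/W$ is a solution of size $O(\xi^{1-N})$. Otherwise $\xi\operatorname{Re}\omega\to-\infty$, and $W\int_1^\xi F/W$ is such a solution. In particular, $F\in\mathcal A_0$ admits a solution in $\mathcal A_0$.

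Suppose next that $F$ is elementary. Dividing by $e^{\mathrm iq}$ and replacing $\omega$ by $\omega-\mathrm iq'$, we may assume that $q=0$. If $\omega$ has leading term $c\xi^a$ with $a>-1$, take $-F/(c\xi^a)$ as an approximate solution. Otherwise $\omega=c/\xi+o(1/\xi)$ with $c\in\mathbf C$, and we solve $y'-cy/\xi=F$ by $\xi^{\gamma+1}$ times a polynomial in $\log\xi$. In both cases the error has an expansion whose exponents are lower by at least a fixed positive amount. Finitely many repetitions reduce it to $O(\xi^{-N})$.

It follows that a polynomially bounded solution belongs to $\mathcal A$ whenever $F\in\mathcal A$. Moreover, the functions $y$ with $y'-\omega y\in\mathcal A_0$ form a space of dimension at most one modulo $\mathcal A_0$.

Now let $\zeta\in Z$. If $\chi$ vanishes near the degenerate points, then $\chi\zeta$ is smooth by (17). Otherwise $A(\chi\zeta)$ is smooth by (18), so $y=\widehat{\chi\zeta}(\pm\xi)$ satisfies $Ly\in\mathcal A_0$ by (16). All derivatives of $y$ are polynomially bounded. Treating the $m$ factors of $L$ in turn, we find that $y\in\mathcal A$, and that $m$ complex linear conditions force $y\in\mathcal A_0$. Thus a subspace of finite codimension in $Z$ consists of smooth functions, and it is therefore zero. ■

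For a fixed $K$ put

$$\Phi_R(\eta)=\sum_\chi\left\|(1+|\xi|)^K\widehat{\chi\eta}\right\|_{L^2(|\xi|\le R)},\qquad \Psi_R(\eta)=\sum_\chi\left\|\widehat{\chi\eta}\right\|_{L^2(R\le|\xi|\le2R)}.$$

LEMMA 3.5 *Let $\nu\ge3$ be an integer with $Z\cap C^\nu=\{0\}$. Let $K>\nu+1/2$ and $\epsilon>0$. For all sufficiently large $R$,*

$$\Phi_R(\zeta)\le CR^{K+\epsilon}\,\Psi_R(\zeta)\qquad(\zeta\in Z). \tag{20}$$

PROOF. Apply Lemma 3.4 to a basis of $Z$, and fix a norm $|\cdot|$ on $Z$. For some $\delta>0$, each $\widehat{\chi\zeta}(\pm\xi)$ is a combination of finitely many fixed, distinct elementary functions with $\operatorname{Re}\gamma\ge-\nu-1$, plus $O(|\zeta|\xi^{-\nu-1-\delta})$. List all these terms, for all $\chi$ and both signs. Denote their exponents by $\gamma_l$ and their coefficients, which are linear in $\zeta$, by $c_l(\zeta)$. Let $M$ bound the powers of the logarithm.

If all $c_l(\zeta)$ vanish, then $\zeta\in C^\nu$, so $\zeta=0$. Hence $\sum|c_l(\zeta)|$ is a norm on $Z$, and

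$$\Sigma_R:=\sum_l|c_l(\zeta)|R^{\operatorname{Re}\gamma_l+1/2}\ge c|\zeta|R^{-\nu-1/2}.$$

Since $K>\nu+1/2$, direct integration gives $\Phi_R(\zeta)\le CR^K(\log R)^M\Sigma_R$.

For a lower bound on $\Psi_R$, put $\xi=Rz$ with $1\le z\le2$. Consider the Gram matrix in $L^2(1,2)$ of the functions

$$e^{\mathrm iq(Rz)}z^\gamma(\log z)^i,\qquad 0\le i\le M,$$

for the pairs $(q,\gamma)$ that occur. Entries with different phases $q$ tend to zero as $R\to\infty$, by integration by parts. The block of a single phase is independent of $R$ and positive definite. So the matrix is uniformly positive definite for large $R$.

On polynomials of degree at most $M$, translation by $\log R$ has an inverse of norm $O((\log R)^M)$. Therefore, for large $R$,

$$\Psi_R(\zeta)\ge c(\log R)^{-M}\Sigma_R-C|\zeta|R^{-\nu-1/2-\delta}\ge\tfrac c2(\log R)^{-M}\Sigma_R.$$

The two bounds give (20). ■

We come to the main result.

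THEOREM 3.2 *Let $d=2$. Assume (4), and assume that $Q(\rho)>0$ for every nonzero $\rho\in T\cap C^3(\Gamma)$.*

*(i) If the problem has finite type $\ell$, then $\Omega$ is an isolated local minimum in $H^\sigma$ for every*

$$\sigma>\ell+\frac{19}2.$$

*Moreover, (12) holds, and (13) holds for every $\vartheta>2+(\ell+6)/(\sigma-7/2)$.*

*(ii) The type is finite whenever $\Gamma$ is real analytic, $k,f,h_i$ are real analytic near $\overline\Omega$, and $g$ is real analytic near the graph of $u$ over $\overline\Omega$.*

*If positivity is assumed only on $T\cap C^\infty$, then (ii) still holds, and finite type implies that $\Omega$ is an isolated local minimum in $H^\sigma$ for all sufficiently large $\sigma$.*

PROOF. Suppose that the type is finite and that $Z\cap C^\nu=\{0\}$, with $\nu\ge3$. Take $\sigma>K>\nu+1/2$ and $\epsilon>0$. Decompose $\rho\in T\cap C^\infty$ as $\zeta+w$ by Lemma 3.3. Splitting each $\widehat{\chi\rho}$ at $|\xi|=R$ gives

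$$\|\rho\|_K\le C\left(\Phi_R(\zeta)+R^{K-t}\|w\|_t+R^{K-\sigma}\|\rho\|_\sigma\right).$$

On the other hand,

$$\Psi_R(\zeta)\le\Psi_R(w)+\Psi_R(\rho)\le C\left(R^{-t}\|w\|_t+R^{-\sigma}\|\rho\|_\sigma\right).$$

Together with (20), these inequalities give (11) with

$$N_1=K-t+\epsilon,\qquad N_2=\sigma-K-\epsilon.$$

We may take $K$, $t$ and $\epsilon$ arbitrarily close to $\nu+1/2$, $(1-\ell)/2$ and $0$. Then $2N_1$ approaches $\ell+2\nu$, and $N_2$ approaches $\sigma-\nu-1/2$. Thus Lemma 3.1 applies whenever $\sigma>\ell+3\nu+1/2$.

Under positivity on $T\cap C^3$, any $\zeta\in Z\cap C^3$ satisfies $Q(\Pi\zeta)+\|\zeta-\Pi\zeta\|_0^2=0$ and therefore vanishes. So $\nu=3$ is allowed, which proves (i). Under positivity on $T\cap C^\infty$, the finite-dimensional spaces $Z\cap C^\nu$ decrease and have intersection $\{0\}$. So some finite $\nu$ is allowed.

For (ii), $u$ and $p$ are analytic up to $\Gamma$, by Morrey and Nirenberg (1957). Hence every $a_j$ is analytic, and the type is finite unless all $a_j$ vanish on some component $\Gamma'$. In that case $b\equiv0$ on $\Gamma'$. Either $\alpha\equiv0$ on $\Gamma'$, or $\beta\equiv0$ on $\Gamma'$ and $V$ vanishes there to infinite order, so that $V\equiv0$ in $\Omega$. In both cases (6) vanishes for every $\rho$ supported on $\Gamma'$. Some nonzero smooth function of this kind lies in $T$, which contradicts positivity. ■

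For planar problems that are analytic or of finite type, positivity of $Q$ on $T\cap C^\infty$ is therefore equivalent to (9). Indeed, positivity allows us to apply Theorem 3.2 to every $g+\tilde w$, since the $a_j$ are unchanged, and Theorem 2.1 then gives (9). The converse follows from (14).

The first example shows that the threshold is sharp and that Theorem 3.2 reaches beyond coercivity.

EXAMPLE 3.1 *For every integer $\ell\ge2$ there is a problem on the unit disk, with polynomial data and prescribed area, that satisfies the hypotheses of Theorem 3.2 and has type $\ell$. For this problem $Q$ is coercive in no $H^\tau$, $\tau\in\mathbf R$, and the disk is not a local minimum in $H^\sigma$ for $7/2<\sigma<\ell+19/2$.*

Take $k=\kappa=0$ and $f=2$. On the disk the state is $u_0=(|x|^2-1)/2$, and $\alpha=1$. Given polynomials $\beta,b,V$ and a constant $M$, put $p=\beta u_0$ and

$$g(x,u)=\beta+(2b+2\Delta p-x\cdot\nabla\beta)u_0+(\Delta p)(u-u_0)+\tfrac12V(u-u_0)^2-Mu_0^2. \tag{21}$$

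Then $p$ is the adjoint state and (4) holds with $\lambda=0$. The coefficients in (6) are the given $\beta,b,V$, whatever $M$ is. Choose

$$\beta=\beta_0-2\beta_1x_1,\qquad b=b_0-2b_1x_1,\qquad V=4V_0(|x|^2)-8x_1V_1(|x|^2),$$

with constants $\beta_i,b_i$ and polynomials $V_i$. For $\rho=2\operatorname{Re}\sum_{n\ge1}c_ne^{\mathrm in\theta}\in T$, formula (6) becomes

$$Q(\rho)=4\pi\sum_{n\ge1}\left(D_n|c_n|^2-2E_n\operatorname{Re}(c_n\bar c_{n+1})\right), \tag{22}$$

where

$$D_n=\beta_0n+b_0+\int_0^1V_0(z)z^ndz,\qquad E_n=\beta_1\left(n+\tfrac12\right)+b_1+\int_0^1V_1(z)z^{n+1}dz.$$

By partial fractions, $D_n$ and $E_n$ can be any real rational functions of size $O(n)$ whose poles are simple and lie at integers $\le-2$. We take

$$E_n=\frac{n(n+1)}{\prod_{i=6}^{\ell+4}(n+i)},\qquad D_n=\frac{n+1}{n+5}E_n+\frac{n+4}{n}E_{n-1}.$$

Then $E_n\sim n^{3-\ell}$ and $D_n\sim2n^{3-\ell}$. For $\ell=2$ this gives $\beta=2-2x_1$. For $\ell=3$ it gives $\beta=0$ and $b=2-2x_1$. For $\ell\ge4$ it gives $\beta=b=0$, while $V_0,V_1$ vanish at $1$ to order exactly $\ell-4$, with leading coefficients in the ratio $2:1$. In every case the leading index is $\ell-2$, and $a_{\ell-2}$ is a nonzero multiple of $1-\cos\theta$. So the type is $\ell$.

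Put $\zeta_n=1/\bigl((n+1)(n+2)(n+3)(n+4)\bigr)$. Since $E_0=0$ and $D_n\zeta_n=E_n\zeta_{n+1}+E_{n-1}\zeta_{n-1}$, we have

$$Q(\rho)=4\pi\sum_{n\ge1}E_n\zeta_n\zeta_{n+1}\left|\frac{c_n}{\zeta_n}-\frac{c_{n+1}}{\zeta_{n+1}}\right|^2. \tag{23}$$

Thus $Q(\rho)=0$ only if $c_n=a\zeta_n$ for some $a\in\mathbf C$. Then $\rho'''$ differs by a continuous function from $2\operatorname{Re}\bigl(\mathrm ia\log(1-e^{\mathrm i\theta})\bigr)$. This has a jump or a logarithmic singularity unless $a=0$. Hence $Q$ is positive on $(T\cap C^3)\setminus\{0\}$.

The function $\zeta=2\sum\zeta_n\cos n\theta$ has a bounded third derivative, and $\int_\Gamma\zeta^3d\Gamma>0$ because all $\zeta_n$ are positive. Let $\rho_R$ have coefficients $c_n=\varphi(n/R)\zeta_n$, where $\varphi\in C_c^\infty(\mathbf R)$ is even and equals $1$ near $0$. Then $\rho_R$ is the convolution of $\zeta$ with a kernel bounded in $L^1$, and $\rho_R\to\zeta$ uniformly. For $\sigma>7/2$,

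$$|\rho_R|_3\le C,\qquad\|\rho_R\|_\sigma\le CR^{\sigma-7/2},\qquad Q(\rho_R)\le CR^{-\ell-6},$$

the last by (23). So $Q$ is coercive in no Sobolev norm. By (12), inequality (13) also fails for $\vartheta=2$.

Finally put $\epsilon=R^{-\ell-6}$, and add a constant of size $O(\epsilon^2)$ to $\epsilon\rho_R$ to obtain an admissible $\rho$. Apply Lemma 2.1 with $M=0$, and integrate the last term of (21) directly. This gives

$$J(\Omega_\rho)-J(\Omega)\le\epsilon^3\left(C_0-\frac M3\int_\Gamma\zeta^3d\Gamma+o(1)\right)\qquad(R\to\infty),$$

with $C_0$ independent of $M$. For a fixed large $M$ the right-hand side is eventually negative. Yet $\|\rho\|_\sigma\le CR^{\sigma-\ell-19/2}\to0$ if $\sigma<\ell+19/2$.

These domains are smooth and converge to the disk in $C^{10}$. They therefore also disprove Theorem 3.1 of Fujii (1994) as stated.

EXAMPLE 3.2 *For smooth data, finite type cannot be omitted.*

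Keep the disk, the area constraint and the function $u_0$. Put $w(z)=e^{-1/z^2}$, $w(0)=0$, and $g=2w(x_2)u_0-3u_0^2$. Then (4) holds with $\lambda=0$, and $Q(\rho)=\int_\Gamma w(x_2)\rho^2d\Gamma>0$ for $\rho\ne0$.

Choose $\eta\in C_c^\infty(-1,1)$ with $\int\eta=0$ and $\int\eta^3=1$. The area element is $du_0\,d\theta$, so the domain $\{u_0<\epsilon\eta(\theta/\delta)\}$ has area $\pi$. Its value of $J$ exceeds that of the disk by at most

$$\delta\epsilon^2\left(w(2\delta)\int\eta^2-\epsilon\right).$$

For $\epsilon=2w(2\delta)\int\eta^2$ this is negative. As $\delta\to0$, these domains converge to the disk in $C^\infty$.

EXAMPLE 3.3 *Condition (9) can be verified in degenerate problems of any dimension.*

On the unit ball with prescribed volume, take $k=\kappa=0$, $f=-(d+2)x_1$ and $g=fu+x_1^2(3|x|^2-2)$. Then $u=p=x_1(1-|x|^2)/2$, and (4) holds with $\lambda=0$. We find $\alpha=\beta=-x_1$, $b=x_1^2$ and $V=0$. All coefficients vanish on the equator, but $Q(\rho)\ge\int_\Gamma x_1^2\rho^2d\Gamma$.

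If $\rho\in X_R$ and $\|\rho\|_0=1$, then $|\rho|_0\le CR^d$. For small $c$, the band $|x_1|\le cR^{-2d}$ therefore carries at most half of $\int_\Gamma\rho^2d\Gamma$. Hence (9) holds with $N=4d$, and Theorem 3.1 applies.

## 4. Concluding remarks

For planar problems of finite type $\ell$, and in particular for analytic ones, Fujii's conditions are sufficient once $W^{4,p}$ is replaced by $H^\sigma$ with $\sigma>\ell+19/2$. The threshold is sharp for every $\ell\ge2$. We have not decided the endpoint. We claim no sharpness for $\ell\le1$, where there are no degenerate points; for $\ell=0$ the coercive theory cited in the Introduction gives larger neighborhoods.

In dimensions $d\ge3$, condition (9) still characterizes the second variations that guarantee a smooth local minimum. We do not know whether analyticity and positivity imply (9) there, because the reduction in Lemma 3.2 requires a one-dimensional boundary.
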